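# Optimal High-Order Perturbation Bounds in the Tangent Space of Isospectral Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated perturbation series are a standard way to approximate a simple eigenvalue of $D+E$ and its eigenvector. For diagonal $D$ and tangent perturbations $E=DB-BD$, Hrobat and Nakatsukasa [arXiv:2602.22084] bounded the first few truncation errors in terms of $\|E\|$ and the spectral gap $\eta$. We determine how far such bounds can be improved as the order grows. We allow complex matrices of any size with $\|E\|\le\rho\eta$, for a fixed $\rho<1/2$, and normalize the eigenvector so that its unperturbed component is one. If the terms of order $k$ and higher are dropped, the best constant for the eigenvalue is asymptotic to $2^k/((1-4\rho^2)\sqrt{2\pi k^3})$, while the best constant for the eigenvector has order $2^kk^{-5/4}$. Without the tangent structure, the orders are $2^kk^{-1}$ and $2^kk^{-1/2}$. All four results improve the classical $O(2^k)$ estimates. In the last three, the classical $2\times2$ example has the wrong order, and we construct examples with the right one.

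## 1. Introduction

A basic question in matrix perturbation theory is how accurately a few terms of a perturbation series describe an eigenvalue or an eigenvector. Let $D\in\mathbb C^{n\times n}$ be diagonal; any normal matrix reduces to this case. Let $\lambda_i$ be a simple eigenvalue of $D$, and set
$$\eta_i=\min_{j\ne i}|\lambda_i-\lambda_j|,\qquad \rho_i=\frac{\|E\|}{\eta_i},$$
where $\|\cdot\|$ is the spectral norm. Write $\lambda_i(t)=\sum_j\lambda_i^{(j)}t^j$ and $x_i(t)=\sum_jx_i^{(j)}t^j$ for the corresponding eigenpair of $D+tE$, normalized by $e_i^*x_i(t)=1$. We study bounds of the form
$$\Big|\lambda_i(1)-\sum_{j<k}\lambda_i^{(j)}\Big|\le L\,\eta_i\rho_i^k,\qquad \Big\|x_i(1)-\sum_{j<k}x_i^{(j)}\Big\|\le V\rho_i^k, \tag{1.1}$$
valid in every dimension whenever $\rho_i\le\rho$.

Structure in $E$ can improve such bounds. Li and Li [8] proved a sharp quadratic eigenvalue bound for Hermitian block off-diagonal perturbations, and Zhang and Li [10] recently treated unitarily invariant norms. Hrobat and Nakatsukasa [5] considered the wider class $E=DB-BD$, which is the tangent space at $D$ of the isospectral manifold. They proved eigenvector bounds of the form (1.1) for $k\le3$ and an eigenvalue bound for $k=2$. For $\rho=1/4$ they also stated eigenvalue bounds for $k=3,4$, with unspecified constants $C_1,C_2$ [5, Theorems 3.10 and 3.11].

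For general $k$, the best estimates we know of have size $2^k$. The series converge for $\rho_i<1/2$, and Cauchy's inequality gives $|\lambda_i^{(k)}|\le2^{k-1}\eta_i\rho_i^k$; see Kato [6, §II.3]. Counting terms, as in Bloch [1], gives the larger exponential rate $4^k$. Wahl [9] obtained these two rates for self-adjoint operators under weaker, weighted hypotheses, and Kloeckner [7] gave explicit bounds up to third order in Banach spaces.

In the other direction, the standard example is
$$D+tE=\begin{bmatrix}0&t\\-t&1\end{bmatrix},\qquad \lambda(t)=\frac{1-\sqrt{1-4t^2}}2. \tag{1.2}$$
Its nonzero eigenvalue and eigenvector coefficients are Catalan numbers, of order $2^kk^{-3/2}$. This leaves a gap of $k^{3/2}$ between the upper and lower bounds.

In this work we close the gap. For fixed $\rho<1/2$, the best constants in (1.1) behave as follows when $k\to\infty$. Here $\sim$ means that the ratio tends to one, and $\asymp$ that it stays between positive constants.

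| | Eigenvalue | Eigenvector |
|---|---|---|
| Tangent $E$ | $\sim \dfrac{2^k}{(1-4\rho^2)\sqrt{2\pi k^3}}$ | $\asymp 2^kk^{-5/4}$ |
| Arbitrary $E$ | $\asymp 2^kk^{-1}$ | $\asymp 2^kk^{-1/2}$ |

Tangency is a condition on the first-order term only, but its effect persists at high order. It gains a factor of order $k^{1/2}$ for eigenvalues and $k^{3/4}$ for eigenvectors, and no more. We also show that $C_1=2$ and $C_2=4$ are admissible in [5]. These results concern bounds in terms of $\|E\|$ and $\eta_i$; bounds that use $B$ explicitly can be smaller for particular matrices.

Section 2 sets up the extremal problem. Section 3 treats tangent perturbations, first for eigenvectors and then for eigenvalues. Section 4 treats arbitrary perturbations.

## 2. Description of the extremal problem

We write $c,C$ for positive absolute constants, $[t^j]$ for a Taylor or Laurent coefficient, and $\langle\cdot\rangle$ for the mean over a circle or a product of circles. A subscript indicates that only one variable is averaged. All error terms are uniform in the matrices and their size.

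After shifting, scaling and reordering, we may drop the index $i$ and work in the following setting.

**Definition 2.1.** A *normalized pair* is a pair
$$D=\begin{bmatrix}0&0\\0&D_2\end{bmatrix},\qquad E=\begin{bmatrix}a&w^*\\v&E_{22}\end{bmatrix},$$
with $a\in\mathbb C$, $D_2=\operatorname{diag}(d_j)$, $|d_j|\ge1$ and $\|E\|\le1$. We put $S=D_2^{-1}$.

We use the classical reduction by a Schur complement and Lagrange inversion. For $|t|+|z|<1$ define
$$R=(zI-D_2-tE_{22})^{-1},\qquad U=tRv,\qquad f=t(a+w^*U),\qquad F=f/z.$$
Then $\|R\|\le(1-|t|-|z|)^{-1}$ and $U_z:=\partial U/\partial z=-RU$.

**Lemma 2.2.** *We have $|f|\le|t|$. For $|t|<1/2$, the matrix $D+tE$ has exactly one eigenvalue $\lambda(t)$ in $|z|<1/2$. It is simple and analytic, satisfies $|\lambda(t)|\le|t|$, and has eigenvector $x(t)=(1,u(t))$ with $u(t)=U(t,\lambda(t))$. For $j\ge1$,*
$$\lambda^{(j)}=\sum_{m\ge1}\frac{\lambda_{j,m}}m,\qquad u^{(j)}=[t^j]U(t,0)+\sum_{m\ge1}\frac{u_{j,m}}m, \tag{2.1}$$
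*where $\lambda_{j,m}=[t^jz^{m-1}]f^m$, $u_{j,m}=[t^jz^{m-1}](U_zf^m)$ and $\|[t^j]U(t,0)\|\le1$.*

*Proof.* The matrix $tE$ maps $(1,U)$ to $(f,(zI-D_2)U)$. Hence
$$|f|^2+\|(zI-D_2)U\|^2\le|t|^2(1+\|U\|^2). \tag{2.2}$$
Since $\|(zI-D_2)U\|\ge|t|\,\|U\|$, we get $|f|\le|t|$. As $\det(zI-D-tE)=(z-f)\det R^{-1}$, Rouché's theorem gives the assertions about the eigenpair.

If $\Phi$ is analytic on $|z|\le1/2$, the residue theorem and integration by parts give
$$\Phi(\lambda(t))=\Phi(0)-\frac1{2\pi\mathrm i}\oint_{|z|=1/2}\Phi'(z)\log(1-F)\,dz.$$
Take $\Phi=z$ and $\Phi=U(t,z)$, and expand the logarithm to obtain (2.1). Finally, $[t^j]U(t,0)=(-1)^j(SE_{22})^{j-1}Sv$. ∎

**Definition 2.3.** For $0\le\rho<1/2$ let
$$L_k(\rho)=\sup\Big|\sum_{j\ge k}\lambda^{(j)}t^{j-k}\Big|,\qquad V_k(\rho)=\sup\Big\|\sum_{j\ge k}u^{(j)}t^{j-k}\Big\|,$$
where the suprema run over $|t|\le\rho$ and normalized pairs of all sizes. Define $L_k^{\tan}$ and $V_k^{\tan}$ by requiring in addition that $D$ has distinct eigenvalues and $E=DB-BD$ for some $B$.

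For $\rho>0$ these are the best constants in (1.1). For $\rho=0$ they are the best bounds on a single coefficient. Clearly
$$L_k(0)\le L_k(\rho)\le\sum_{n\ge0}\rho^nL_{k+n}(0), \tag{2.3}$$
and the same holds for the other three constants.

When $D$ has distinct eigenvalues, $E$ is tangent exactly when its diagonal vanishes [5, Lemmas 3.1 and 3.2]. Only one of these conditions affects the constants.

**Lemma 2.4.** *The constants $L_k^{\tan}(\rho)$ and $V_k^{\tan}(\rho)$ equal the corresponding suprema over all normalized pairs with $a=0$.*

*Proof.* Tangent pairs have $a=0$. Conversely, given a pair with $a=0$, consider $(D\oplus D_2,\ E\oplus(-E_{22}))$. Rotate by $\pi/4$ in each plane spanned by the two copies of a coordinate. This leaves the first matrix unchanged and makes the diagonal of the second vanish. The eigenvalue $\lambda(t)$ is unchanged, and $u(t)$ is mapped by a fixed isometry.

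Now move the nonzero diagonal entries of the first matrix slightly outwards to make them distinct. The quantities in Definition 2.3 depend continuously on these entries. ∎

The next bound holds for every $E$.

**Lemma 2.5.** *Every normalized pair satisfies $|\lambda^{(k)}|\le(2^k-1)/k$ for $k\ge1$.*

*Proof.* Let $P(y)=\sum_m\lambda_{k,m}y^m$, so that $\lambda^{(k)}=\int_0^1P(y)\,dy/y$. For $0<y\le1$, averaging over $|z|=y/(1+y)$ gives
$$P(y)=\Big\langle z\,[t^k]\frac{yF}{1-yF}\Big\rangle_z.$$
On the disc $|t|<1/(1+y)$ we have $|yF|\le(1+y)|t|<1$. Thus $yF/(1-yF)$ vanishes at $t=0$ and has real part greater than $-1/2$. By Carathéodory's inequality, its $k$-th coefficient has modulus at most $(1+y)^k$. Hence $|P(y)|\le y(1+y)^{k-1}$, and integration gives the claim. ∎

## 3. Bounds for tangent perturbations

Throughout this section, $(D,E)$ is a normalized pair with $a=0$. In particular $f=O(t^2)$.

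### 3.1. Preliminary computations

We evaluate (2.1) on a torus $|z|=r$, $|t|=\tau$. For $0<\delta\le1/2$ set
$$\mu=1-\delta,\qquad r=\frac\mu{1+\mu},\qquad \tau=\frac{\sqrt\mu}{1+\mu}.$$
Then $1/3\le r<1/2$, $1-r-\tau\ge\delta/4$ and $\sqrt{1-\delta^2}\le2\tau\le1$. Define
$$\kappa_j(z)=\frac{(1-r)^2}{|z-d_j|^2}\le1,\qquad G_m(z)=\sum_j|v_j|^2\kappa_j(z)^{m/2}\le1.$$
The first lemma shows that tangency confines high powers of $F$ to a small part of the circle $|z|=r$.

**Lemma 3.1.** *For real $m\ge4/\delta$, the following hold on the torus:*
$$|F|^m\le G_m(z),\qquad \|U_z\|\le C\big(1+\delta^{-3/2}(1-|F|^2)^{1/2}\big). \tag{3.1}$$
*Moreover, as $\delta\to0$,*
$$\langle G_m\rangle_z\le\frac{1+o(1)}{2\sqrt{\pi m}}. \tag{3.2}$$

*Proof.* Put $Y=v+E_{22}U=(zI-D_2)U/t$. Since $a=0$, the matrix $E$ maps $(y,U)$ to $(f/t,\ Y-(1-y)v)$ for every real $y$. Also $|f/t|^2=\mu|F|^2$ and $|U_j|^2=\mu\kappa_j|Y_j|^2$. Therefore
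$$\mu|F|^2\le y^2+\sum_j\big(\mu\kappa_j|Y_j|^2-|Y_j-(1-y)v_j|^2\big). \tag{3.3}$$

*Bound on $F$.* Maximizing each summand over $Y_j$ gives $\mu|F|^2\le y^2+(1-y)^2N$, where
$$N=\sum_j|v_j|^2N_j,\qquad N_j=\frac{\mu\kappa_j}{1-\mu\kappa_j}\le\frac\mu\delta.$$
Minimizing over $y$ gives $\mu|F|^2\le N/(1+N)$.

The function $h(s)=(s/(1+s))^{m/2}$ vanishes at $0$, and $h''(s)$ has the sign of $m/2-1-2s$. Thus $h$ is convex on $[0,\mu/\delta]$. Since $\|v\|\le1$, Jensen's inequality gives
$$(\mu|F|^2)^{m/2}\le h(N)\le\sum_j|v_j|^2h(N_j)=\mu^{m/2}G_m.$$

*Bound on $U_z$.* Take $y=\mu$ in (3.3) and use the identity $\mu\|Y\|^2-\|Y-\delta v\|^2=\mu\delta\|v\|^2-\delta\|Y-v\|^2$. This yields
$$\delta\|Y-v\|^2+\sum_j(\kappa_j^{-1}-1)|U_j|^2\le1-|F|^2.$$
With $\hat z=z/r$ we have
$$|z-d_j|^2=(1-r)|d_j|^2+r|d_j-\hat z|^2-r(1-r)\ge(1-r)^2+r|d_j-\hat z|^2.$$
So the last sum is at least $\frac13\|(D_2-\hat zI)U\|^2$. Applying $R$ to the identity $(z-\hat z)U=tv+t(Y-v)+(D_2-\hat zI)U$ gives
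$$(\hat z-z)U_z=U+R\big(t(Y-v)+(D_2-\hat zI)U\big).$$
The bound follows from $|\hat z-z|\ge1/2$, $\|R\|\le4/\delta$ and $\|U\|\le\|Y\|\le1+\|Y-v\|$.

*Mean of $G_m$.* If $\theta=\arg(z/d_j)$, then $|z-d_j|^2\ge(1-r)^2+4r\sin^2(\theta/2)$. Hence
$$\langle G_m\rangle_z\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1+\frac{4r}{(1-r)^2}\sin^2\frac\theta2\Big)^{-m/2}d\theta.$$
As $\delta\to0$ we have $m\to\infty$ and $4r/(1-r)^2\to8$. Laplace's method gives (3.2). ∎

Only the terms of (2.1) with $m$ near $j/2$ matter. To keep the cancellation between them, we sum them with a de la Vallée Poussin kernel.

**Lemma 3.2.** *For large $k$ there are an integer $m_0\sim k/2$, a polynomial $Q$, and a function $H\ge0$, continuous on $|\zeta|\le1$ and harmonic inside, such that*
$$|Q(\zeta)|\le|\zeta|^{m_0}H(\zeta)\quad(|\zeta|\le1),\qquad H(0)\le\frac{2+o(1)}k.$$
*They depend only on $k$. For $k\le j\le k+k^{2/3}$, the means over any of the above tori satisfy*
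$$\lambda^{(j)}=\langle zt^{-j}Q(F)\rangle+O(2^jk^{-2}),\qquad u^{(j)}=\langle zt^{-j}U_zQ(F)\rangle+O(2^jk^{-2}). \tag{3.4}$$

*Proof.* Let $M=\lfloor k/2\rfloor$, $J=\lceil k^{2/3}\rceil$, $K=\lceil k^{3/4}\rceil$ and $m_0=M-K$. Define
$$\chi(n)=\frac{(K-|n|)_+-(J-|n|)_+}{K-J},\qquad Q(\zeta)=\sum_{m\ge1}\chi(m-M)\frac{\zeta^m}m.$$
Then $0\le\chi\le1$, with $\chi(n)=1$ for $|n|\le J$ and $\chi(n)=0$ for $|n|\ge K$.

Fejér kernels are nonnegative, so the mean of $|Q'|$ on the unit circle is at most $(K+J)/(K-J)=1+o(1)$. Since $\zeta^{m_0}$ divides $Q'$, its mean modulus on $|\zeta|=s\le1$ is at most $(1+o(1))s^{m_0}$. Integrating along radii shows that the mean of $|Q|$ on the unit circle is at most $(2+o(1))/k$. Let $H$ be the Poisson extension of these boundary values of $|Q|$. It majorizes the subharmonic function $|Q(\zeta)/\zeta^{m_0}|$.

By Cauchy's formula, the means in (3.4) are the sums in (2.1) with the weights $\chi(m-M)$ inserted. Terms with $m>j/2$ vanish because $f=O(t^2)$. As $j/2\le M+J$, only terms with $n:=j/2-m\ge J$ are altered.

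For such a term put $\varepsilon=n/j\le1/2$, and apply Cauchy's inequality on
$$|z|=\frac{1-\varepsilon}2,\qquad |t|=\Big(1-\frac1j\Big)\frac{1+\varepsilon}2.$$
There $|f|\le|t|$ and $\|U_z\|\le4j^2$, so
$$|\lambda_{j,m}|+\|u_{j,m}\|\le Cj^22^j(1-\varepsilon^2)^{-j/2}\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^n\le Cj^22^je^{-n^2/j}.$$
Since $n^2/j\ge k^{1/3}/2$, these terms and $[t^j]U(t,0)$ contribute $O(2^jk^{-2})$ in total. ∎

We combine the two lemmas as in Littlewood's subordination principle. For fixed $z$, the function $t\mapsto F(t,z)$ is bounded by one on $|t|\le\tau$ and is $O(t^2)$. Thus $H(F)$ is harmonic in $t$ and equals $H(0)+O(|t|^2)$. Writing $t=\tau e^{\mathrm i\phi}$, we obtain
$$\langle H(F)\rangle_t=H(0),\qquad \langle H(F)\cos\phi\rangle_t=0. \tag{3.5}$$

Both lower bounds in this section come from the family
$$D=\begin{bmatrix}0&&\\&1&\\&&1\end{bmatrix},\qquad E=\begin{bmatrix}0&\alpha&\beta'\\-1&0&0\\0&-\beta&-\gamma\end{bmatrix},\qquad T=\begin{bmatrix}\alpha&\beta'\\\beta&\gamma\end{bmatrix}. \tag{3.6}$$
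The pair is normalized when $\|T\|\le1$. The proof of Lemma 2.4 turns it into tangent examples of size five.

**Lemma 3.3.** *Let $\omega(\zeta)=\alpha+\beta\beta'\zeta/(1-\gamma\zeta)$. The eigenvalue and the eigenvector $(1,u_1,u_2)$ of (3.6) satisfy $\lambda=1-t/u_1$, $u_2=\beta u_1^2/(1-\gamma u_1)$ and*
$$[t^n]u_1^l=\frac ln[\zeta^{n-l}](1+\zeta^2\omega(\zeta))^n\qquad(n\ge1,\ l\in\mathbb Z). \tag{3.7}$$

*Proof.* The second and third rows of the eigenvector equation give the formulas for $\lambda$ and $u_2$. The first row then reads $\lambda=tu_1\omega(u_1)$. Hence $u_1=t(1+u_1^2\omega(u_1))$, and (3.7) is Lagrange's inversion formula. ∎

### 3.2. Optimal bounds on perturbed eigenvectors

**Theorem 3.4 (Eigenvectors, tangent perturbations).** *For $k\ge2$ and $0\le\rho<1/2$,*
$$c\,\frac{2^k}{k^{5/4}}\le V_k^{\tan}(\rho)\le\frac C{1-2\rho}\,\frac{2^k}{k^{5/4}}.$$

*Proof.* By (2.3) it suffices to treat $\rho=0$.

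*Upper bound.* Since $\|u(t)\|\le1/2$ for $|t|\le1/4$, Cauchy's inequality covers any bounded range of $k$. For large $k$ take $\delta=k^{-1/2}$, so that $\tau^{-k}\le C2^k$ and $m_0/2\ge4/\delta$.

For $0\le y\le1$ we have $(1-y^2)^{1/2}y^{m_0/2}\le Ck^{-1/2}$. Thus (3.1) gives $\|U_z\|\,|F|^{m_0/2}\le Ck^{1/4}$, and consequently
$$\|U_z\|\,|Q(F)|\le Ck^{1/4}\,G_{m_0/2}(z)\,H(F).$$
Average in $t$ using (3.5), and then in $z$ using (3.2). By (3.4),
$$\|u^{(k)}\|\le C2^k\,k^{1/4}\,k^{-1}\,k^{-1/2}+O(2^kk^{-2})\le C2^kk^{-5/4}.$$

*Lower bound.* In (3.6) choose
$$\alpha=\sqrt{1-k^{-1}},\qquad \gamma=\sqrt{1-k^{-1/2}},\qquad \beta=k^{-3/4},\qquad \beta'=0.$$
Since $\beta^2=(1-\alpha^2)(1-\gamma^2)$, the singular values of $T$ are $1$ and $\alpha\gamma$. Here $\omega\equiv\alpha$, and Lemma 3.3 gives
$$[t^k]u_2=k^{-3/4}\sum_{\substack{2\le l\le k\\ k-l\text{ even}}}\frac lk\binom{k}{(k-l)/2}\alpha^{(k-l)/2}\gamma^{l-2}.$$
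All terms are positive, which covers any bounded range of $k$.

For large $k$, at least $c\sqrt k$ terms have $\sqrt k\le l\le2\sqrt k$. In each of them the powers of $\alpha$ and $\gamma$ are at least $c$, and the binomial coefficient is at least $c2^k/\sqrt k$ by Stirling's formula. Each such term is therefore at least $c2^k/k$, and $[t^k]u_2\ge c2^kk^{-5/4}$. ∎

In (1.2), the two eigenvalues coalesce at $t=1/2$. The example above adds a weakly coupled third eigenvalue, $1-\gamma t$, which passes within $O(k^{-1/2})$ of that collision.

### 3.3. Optimal bounds on perturbed eigenvalues

For eigenvalues we can also identify the leading constant.

**Theorem 3.5 (Eigenvalues, tangent perturbations).** *For fixed $0\le\rho<1/2$, as $k\to\infty$,*
$$L_k^{\tan}(\rho)=(1+o(1))\frac{2^k}{(1-4\rho^2)\sqrt{2\pi k^3}}.$$

*Proof. Upper bound.* By the maximum principle, and since $E$ may be multiplied by a unimodular scalar, it suffices to bound $\sum_{j\ge k}\lambda^{(j)}\rho^{j-k}$. Take $\delta=k^{-2/3}$. Then $r\to1/2$, $\tau^{-k}\sim2^k$ and $s:=\rho/\tau\to2\rho<1$.

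For $j\le k+k^{2/3}$ we use (3.4). For larger $j$, both $\lambda^{(j)}$ and $\langle zt^{-j}Q(F)\rangle$ have modulus at most $\tau^{-j}$, by Lemma 2.5 and (3.5). Their weighted sums are $O(2^ks^{k^{2/3}})$. Therefore
$$\sum_{j\ge k}\lambda^{(j)}\rho^{j-k}=\Big\langle\frac{zt^{-k}Q(F)}{1-se^{-\mathrm i\phi}}\Big\rangle+o(2^kk^{-3/2}).$$
The function $(1+s^2-2s\cos\phi)^{-1/2}$ is convex in $\cos\phi$, so it lies below its chord:
$$\frac1{|1-se^{-\mathrm i\phi}|}\le\frac{1+s\cos\phi}{1-s^2}.$$
Also $|Q(F)|\le G_{m_0}(z)H(F)$ by (3.1). By (3.5) and (3.2), the mean above has modulus at most
$$\frac{r\tau^{-k}}{1-s^2}\,H(0)\,\langle G_{m_0}\rangle_z\le(1+o(1))\,\frac{2^{k-1}}{1-4\rho^2}\cdot\frac2k\cdot\frac1{\sqrt{2\pi k}}.$$

*Lower bound.* The case $\rho=0$ of the upper bound gives $|\lambda^{(j)}|\le C2^jj^{-3/2}$. By dominated convergence, it is enough to find pairs depending on $k$ such that, for every fixed $n\ge0$,
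$$\lambda^{(k+n)}=\frac{2^{k+n}}{\sqrt{2\pi k^3}}\big(\xi\,\mathbf 1_{\{n\text{ even}\}}+o(1)\big), \tag{3.8}$$
with $|\xi|=1$ and $\xi$ independent of $n$. For even $k$, example (1.2) does this with $\xi=1$, since there $\lambda^{(2m)}=\frac1m\binom{2m-2}{m-1}$ and the odd coefficients vanish.

For odd $k$, use (3.6) with
$$\alpha=\tan\Big(\frac\pi4-\frac\pi{2k}\Big),\qquad \beta=\sqrt{1-\alpha^2},\qquad \beta'=\mathrm i\beta,\qquad \gamma=-\mathrm i\alpha.$$
Then $T$ is unitary and $\omega(\zeta)=(\alpha+\mathrm i\zeta)/(1+\mathrm i\alpha\zeta)$. We have $\omega(\pm1)=e^{\pm\mathrm i\pi/k}$ and, on the unit circle,
$$|\omega|=1,\qquad |\omega-1|\le\frac C{k|\zeta-\mathrm i|},\qquad |\omega'|\le\frac C{k|\zeta-\mathrm i|^2}.$$
Let $j=k+n$ and $\zeta=e^{\mathrm i\theta}$. Lemma 3.3 with $l=-1$ gives
$$\lambda^{(j)}=\frac{2^{j-1}}{j-1}\Big\langle\zeta^{-1}\Big(\cos\theta+\frac{\zeta(\omega-1)}2\Big)^{j-1}\Big\rangle.$$

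The base of the power equals $(\zeta^{-1}+\zeta\omega)/2$, so its modulus is at most one. Where $|\cos\theta|<1/2$, its modulus is at most $3/4$ outside an arc of length $O(1/k)$. This region contributes $O(1/k)$ to the mean.

Where $|\cos\theta|\ge1/2$, the power equals $\cos^{j-1}\theta$ times a bounded factor. At $\zeta=\pm e^{\mathrm iy/\sqrt k}$, with $y$ fixed, this factor tends to $e^{\pm\mathrm i\pi/2}$. By Laplace's method the mean is
$$\frac{\mathrm i\,(1-(-1)^j)+o(1)}{\sqrt{2\pi k}}.$$
This proves (3.8) with $\xi=\mathrm i$. ∎

### 3.4. Explicit constants at low order

Theorem 3.5 says that (1.2) is asymptotically extremal for eigenvalues at even orders. It is not extremal at every even order: its fourth coefficient is $1$, and this can be exceeded.

**Theorem 3.6.** *We have $L_4^{\tan}(0)=5/4$, $L_4^{\tan}(1/4)<4$ and $L_3^{\tan}(1/4)<2$. In particular, Theorems 3.10 and 3.11 of [5] hold with $C_1=2$ and $C_2=4$.*

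*Proof.* Write $f(t,0)/t^2=\sum_na_nt^n$, so that $a_n=-w^*(-SE_{22})^nSv$. This function is bounded by one on the unit disc, by Lemma 2.2 and the Schwarz lemma. Wiener's inequality for such functions gives $|a_2|\le1-|a_0|^2$.

Expanding $\lambda=f(t,\lambda)$ gives $\lambda^{(3)}=a_1$ and $\lambda^{(4)}=a_2-a_0w^*S^2v$. Hence $|\lambda^{(3)}|\le1$ and
$$|\lambda^{(4)}|\le1-|a_0|^2+|a_0|\le\frac54.$$
Equality holds for $D=\operatorname{diag}(0,1,-1,-1)$ and the symmetric orthogonal matrix
$$E=\frac12\begin{bmatrix}0&\sqrt3&1&0\\\sqrt3&0&0&1\\1&0&0&-\sqrt3\\0&1&-\sqrt3&0\end{bmatrix},$$
for which $a_0=-1/2$, $a_2=3/4$ and $w^*S^2v=1$.

Finally, Lemma 2.5 gives
$$L_4^{\tan}(1/4)\le\frac54+\sum_{j\ge5}\frac{2^j-1}j\,4^{4-j}<3.97,$$
and $L_3^{\tan}(1/4)\le1+\frac14L_4^{\tan}(1/4)<2$. ∎

## 4. Generic perturbations

We now drop the condition $a=0$. The lower bounds come from the roots of unity perturbed by a reflection.

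**Theorem 4.1 (Arbitrary perturbations).** *For $k\ge2$ and $0\le\rho<1/2$,*
$$\frac{2^k}{ek}\le L_k(\rho)\le\frac1{1-2\rho}\,\frac{2^k}k,\qquad \frac{2^k}{\sqrt{2ek}}\le V_k(\rho)\le\frac C{1-2\rho}\,\frac{2^k}{\sqrt k}.$$

The eigenvector upper bound needs one more lemma. Its proof shows that $\lambda(t)$ is starlike up to a controlled error, an idea suggested by the coefficient bounds of Clunie and Keogh [2]. It then uses a pointwise inequality in the manner of Glaeser [4]. We also use the Hardy–Littlewood maximal theorem: if a function is analytic on a closed disc, the mean of its nontangential maximal function, for a fixed aperture, is at most a constant times its mean modulus on the boundary [3, Chapter II].

**Lemma 4.2.** *Let $k\ge2$, $\tau=\frac12(1-\frac1k)$ and $\nu=\frac14-|\lambda|^2$. On the circle $|t|=\tau$,*
$$\Big\langle\frac{1+|\lambda'|^2}\nu\Big\rangle\le Ck.$$

*Proof.* Since $|\lambda|\le\tau$, we have $1/\nu\le Ck$. It remains to bound $\langle|\lambda'|^2/\nu\rangle$.

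*Left and right eigenvectors.* The parallelogram law reads
$$\|D_2u\|^2+\|(D_2-2\lambda I)u\|^2=2\|(D_2-\lambda I)u\|^2+2|\lambda|^2\|u\|^2.$$
Together with (2.2) at $z=\lambda$ and $\|D_2u\|\ge\|u\|$, it gives
$$\|(D_2-2\lambda I)u\|^2\le2\nu(1-\|u\|^2)\qquad(|t|<1/2). \tag{4.1}$$
Thus $\|u\|\le1$, and $\|u\|\le2|t|$ by the Schwarz lemma. The same holds for the eigenvector $\tilde x=(1,\tilde u)$ of $D+tE^T$. The formula for the derivative of a simple eigenvalue is
$$\lambda'=ph,\qquad p=\frac1{1+\tilde u^Tu},\qquad h=\tilde x^TEx.$$
Here $|h|\le2$, $p(0)=1$ and $\operatorname{Re}p>1/2$. Also,
$$1-\|u\|^2\le2(1-|\tilde u^Tu|)\le2/|p|, \tag{4.2}$$
and likewise for $\tilde u$.

Set $N=\operatorname{Re}p+|p|^{1/2}$. Since $|p|^{1/2}\le\sqrt2\operatorname{Re}(p^{1/2})$, the mean value property gives $\langle N\rangle\le3$.

*Derivative bounds.* Let $|t|=\tau$. The identity $(1-|\tilde u^Tu|^2)|p|^2=2\operatorname{Re}p-1$ gives $|p|^2\le2k\operatorname{Re}p$. Harnack's inequality gives $|p'|\le Ck\operatorname{Re}p$.

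Parseval's identity on the disc of radius $1/(2k)$ about $t$ gives $\|u'\|\le2k(1-\|u\|^2)^{1/2}$, and likewise for $\tilde u$. By (4.2), $|h'|\le Ck|p|^{-1/2}$. Consequently
$$|\lambda'|^2+|\lambda''|\le CkN. \tag{4.3}$$
Next, $tEx=(\lambda I-D)x$ implies
$$t\lambda'=\lambda(2p-1)-p\,\tilde u^T(D_2-2\lambda I)u.$$
By (4.1) and (4.2), the last term has modulus at most $|p|^{1/2}$. Thus $Z=t\lambda'\bar\lambda$ satisfies $|\operatorname{Re}Z|\le N$. The Schwarz–Pick lemma gives $|Z|\le Ck\nu$, so
$$(\operatorname{Re}Z)^2\le Ck\nu N. \tag{4.4}$$

*The imaginary part of $Z$.* Consider the segments $t_\pm(y)=t(1-ye^{\pm\mathrm i\pi/4})$, $0\le y\le1/2$. They approach $t$ nontangentially from inside the disc of radius $\tau$. Let $\mathcal M(t)$ be one plus the maximum of $|\lambda''|$ on them. By the maximal theorem and (4.3), $\langle\mathcal M\rangle\le Ck$.

Taylor's formula gives
$$\frac14\ge\operatorname{Re}\big(\overline{\lambda(t)}\,\lambda(t_\pm(y))\big)\ge|\lambda(t)|^2-y\operatorname{Re}(Ze^{\pm\mathrm i\pi/4})-y^2\mathcal M.$$
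Choosing $y=\sqrt{\nu/\mathcal M}\le1/2$ and using both signs, we find $|\operatorname{Im}Z|\le|\operatorname{Re}Z|+\sqrt{8\nu\mathcal M}$. With (4.3) and (4.4), this yields
$$\frac{|\lambda'|^2}{4\nu}=|\lambda'|^2+\frac{|Z|^2}{\tau^2\nu}\le C(kN+\mathcal M).$$
Taking means completes the proof. ∎

*Proof of Theorem 4.1.* By (2.3) it suffices to treat $\rho=0$.

*Upper bounds.* The eigenvalue bound is Lemma 2.5. For the eigenvector, put $W(t)=S(\lambda I-tE_{22})$, so that $(I-W)u=-tSv$. Differentiating gives
$$(I-W)\,tu'=\big(I+(t\lambda'-\lambda)S\big)u. \tag{4.5}$$
For $|t|<1/2$ we have $\|W\|\le|\lambda|+1/2$, and hence $1-\|W\|^2\ge\nu$.

Fix a unit vector $\xi$ and let $q=(I-W^*)^{-1}\xi$. Then
$$\nu\|q\|^2\le\|q\|^2-\|W^*q\|^2=\operatorname{Re}\,\xi^*(I-W)^{-1}(I+W)\xi.$$
The right side is harmonic in $t$ and equals one at $t=0$. So $\langle\nu\|q\|^2\rangle\le1$ on the circle of Lemma 4.2. By Cauchy's formula, (4.5), the Cauchy–Schwarz inequality and that lemma,
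$$k\tau^k|\xi^*u^{(k)}|\le\langle|\xi^*tu'|\rangle\le C\big\langle\|q\|(1+|\lambda'|)\big\rangle\le C\sqrt k.$$
Since $\tau^{-k}\le4\cdot2^k$ and $\xi$ is arbitrary, $\|u^{(k)}\|\le C2^k/\sqrt k$.

*Lower bounds.* Let $d_1,\dots,d_n$ be the $n$-th roots of unity. For $0<\varepsilon<1$ take
$$E=2gg^T-I,\qquad g=\Big(\sqrt{1-\varepsilon},\ \sqrt{\varepsilon/n},\ \dots,\ \sqrt{\varepsilon/n}\Big)^T.$$
Then $\|E\|=1$. With $\sigma=\lambda+t$, the eigenvector equation becomes $(\sigma I-D)x=2t(g^Tx)g$. Comparing each row with the first, and then substituting into the first, gives
$$u_j=-\sqrt{\frac\varepsilon{n(1-\varepsilon)}}\sum_{l\ge1}\frac{\sigma^l}{d_j^l},\qquad \sigma=2t\Big(1-\varepsilon-\frac{\varepsilon\sigma^n}{1-\sigma^n}\Big).$$
Therefore
$$\sigma=2(1-\varepsilon)t-2^{n+1}\varepsilon(1-\varepsilon)^nt^{n+1}+O(t^{n+2}).$$
For $n=k-1$ and $\varepsilon=1/k$ we obtain
$$|\lambda^{(k)}|=\frac{2^k}k\Big(1-\frac1k\Big)^{k-1}\ge\frac{2^k}{ek}.$$
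For $n=k$ and $\varepsilon=1/(2k)$ we have $\sigma=2(1-\varepsilon)t+O(t^{k+1})$, so
$$\|u^{(k)}\|=2^k\sqrt\varepsilon\,(1-\varepsilon)^{k-1/2}\ge\frac{2^k}{\sqrt{2ek}}.\qquad∎$$

## 5. Conclusion

We have determined the growth of the best dimension-free truncation bounds for a simple eigenpair of a normal matrix, when $\|E\|/\eta_i\le\rho$ and $\rho<1/2$ is fixed. For tangent perturbations the polynomial factors are $k^{-3/2}$ for eigenvalues and $k^{-5/4}$ for eigenvectors. For arbitrary perturbations they are $k^{-1}$ and $k^{-1/2}$.

The leading constant is identified only in the first of these four cases. We do not know the other three, nor whether the reflection examples of Section 4 attain $L_k(0)$ and $V_k(0)$ exactly.
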